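\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lam}{\lambda}
\newcommand{\wz}{\widehat{\mathcal{Z}}}
\newcommand{\wl}{\langle\lambda\rangle}

\begin{document}

\title{A Short Proof of the Mean-Variance Theorem for Contagious Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
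\maketitle

\begin{abstract}
\noindent
Shen and Zou expressed the efficient strategy and the efficient frontier of a market with mutually exciting jumps through a non-local partial differential equation. We give a short, self-contained proof of their theorem, including the solvability of that equation. The setting is theirs: constant coefficients, a non-degenerate diffusion, square-integrable jump sizes, a multivariate Hawkes process with exponential decay, and a nonzero risk premium (which their formulas require implicitly). The equation is monotone in its non-local terms, so a bounded solution arises as a decreasing limit of solutions of scalar ordinary differential equations. One quadratic identity then gives admissibility, optimality, the frontier, and uniqueness among bounded solutions. The stochastic maximum principle, backward stochastic differential equations, Schauder's theorem and Lagrangian duality are not needed.
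\end{abstract}

\noindent\textbf{Keywords:} Efficient frontier; Hawkes process; Jump-diffusion; Monotone iteration

\section{Introduction}

Large price moves tend to arrive in clusters and to spread from one asset to another. The mutually exciting point processes of \cite{hawkes} reproduce both effects, since every jump raises the rates of later jumps. \cite{acl} use them to model financial contagion, and \cite{ah} study utility maximization in such a market.

The mean-variance (MV) problem of \cite{markowitz}, in the precommitted continuous-time form of \cite{zl}, was taken up in this market by \cite{sz}. Their main result, Theorem 4.1, gives the efficient strategy and frontier in terms of the solution $g$ of a non-local partial differential equation (PDE). They derive the PDE from the stochastic maximum principle and a backward stochastic differential equation (BSDE). They then complete a square, handle the mean constraint by Lagrangian duality, and deduce admissibility from the $L^2$ theory of the adjoint BSDE. For the existence of $g$ they use Schauder's theorem and moment estimates for the intensity. For its uniqueness they use linear-quadratic control theory and the adjoint BSDE again.

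The difficulty is that the Hawkes intensity is unbounded. We know of no other proof of the theorem, and the nearest recent results do not cover it. \cite{sx} solve an MV problem in which prices jump together with a finite-state Markov chain, so all rates are bounded. \cite{dwxz} treat stochastic Riccati equations with bounded coefficients and Poisson jumps. \cite{lwx} develop dynamic programming for Hawkes jump-diffusions with bounded costs and compact control sets. Their Example 3.2 shows that a Hawkes-driven linear equation with constant coefficients can have an infinite second moment, so even a bounded feedback coefficient does not ensure admissibility.

The proof given here rests on two points.
\begin{itemize}
\item The nonlinearity of the PDE is nondecreasing in the non-local increments of $g$. When these increments vanish, it lies in $[-\rho,0)$ \emph{whatever the intensity}, where $\rho$ is the squared market price of diffusion risk. Comparison of scalar ordinary differential equations (ODEs) therefore produces a solution with $-\rho(T-t)\le g<0$ for $t<T$. This replaces both the bounds and the existence argument in Appendices A and B of \cite{sz}, and it involves no probability.
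\item One application of It\^o's formula does the rest. It shows that the feedback strategy is admissible, meets the mean constraint and is the only minimizer. It also shows that the PDE has no second bounded solution.
\end{itemize}

The individual devices are known; our contribution is to combine them so that the verification and the construction of $g$ need no moment estimate for the intensity. The closest precedent for the first point is \citet[Theorem 4.1 and Remark 4.2]{sx}, who write a finite Riccati system as an infimum, truncate it, and trap its solution between explicit bounds. The infimum form also appears in \cite{hz} and \cite{cs}. Iterating one jump at a time is standard for piecewise deterministic processes \citep{davis}. The completion of the square is that of \cite{sz}, and proving admissibility by localization is familiar from \cite{hz}. The process $e^{g(t,\lam(t))}$ plays the role of the opportunity process of \cite{ck}. Reading the frontier off a payoff of least second moment goes back to \cite{hr}.

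Section \ref{sec:prob} sets up the problem, Section \ref{sec:pde} constructs $g$, Section \ref{sec:op} proves the theorem, and Section \ref{sec:con} concludes. Appendix \ref{app} shows that $g$ is smooth, so that the PDE holds classically. The rest of the argument does not use smoothness.

\section{Problem formulation}
\label{sec:prob}

\subsection{Hawkes jumps}

Fix $T\in(0,\infty)$ and a filtered probability space satisfying the usual conditions. It carries an $n$-dimensional Brownian motion $W$ and an $m$-dimensional Hawkes process $N$, whose components have no common jumps. The left-continuous intensity $\lam(t)$ of $N$ takes values in $\Rb_+^m:=[0,\infty)^m$ and satisfies
\begin{equation}\label{eq:lam}
\dd\lam(t)=\alpha(\lam_\infty-\lam(t))\,\dd t+\beta\,\dd N(t),\qquad \lam(0)=\lam_0 .
\end{equation}
Here $\lam_0,\lam_\infty\in\Rb_+^m$, the matrix $\alpha$ is diagonal with entries $\alpha_l>0$, and $\beta$ has columns $\beta_{(l)}\in\Rb^m_+$. Thus a jump of $N_l$ adds $\beta_{(l)}$ to the intensity. Between jumps the intensity follows the flow
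\[
\phi_s(\lam):=\lam_\infty+e^{-\alpha s}(\lam-\lam_\infty),\qquad s\ge0,
\]
which maps $\Rb_+^m$ into itself. The process exists for every $\lam_0\in\Rb^m_+$: the total rate after $j$ jumps is $O(1+j)$, which rules out explosion.

Each jump of $N_l$ carries an independent mark with law $\nu_l$ on $(-1,\infty)$. The resulting random measure $N_l(\dd t,\dd z)$ has compensator $\lam_l(t)\nu_l(\dd z)\dd t$, and $\widetilde N_l(\dd t,\dd z)$ denotes the compensated measure.

\subsection{The market and the MV problem}

There is a savings account with constant rate $r$, and there are $k$ risky assets with excess returns
\[
\dd R(t)=B\,\dd t+\sigma\,\dd W(t)+\sum_{l=1}^m J_l\int z\,\widetilde N_l(\dd t,\dd z).
\]
The risk premium $B\in\Rb^k$, the volatility $\sigma\in\Rb^{k\times n}$ and the jump loadings $J_l\in\Rb^k$ are constant. In the notation of \cite{sz}, $z_lJ_l$ is the $l$th column of $\eta(z)$.

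\begin{ass}\label{ass}
The matrix $\sigma\sigma^\top$ is positive definite, each $\nu_l$ has a finite second moment, and $B\ne0$.
\end{ass}

This assumption is in force throughout. Put $p_l:=\int z\,\nu_l(\dd z)$, $q_l:=\int z^2\,\nu_l(\dd z)$, and
\[
\Sigma(\lam):=\sigma\sigma^\top+\sum_{l}\lam_lq_lJ_lJ_l^\top,\qquad \rho:=B^\top(\sigma\sigma^\top)^{-1}B .
\]
Since $\Sigma(\lam)\ge\sigma\sigma^\top$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(u^\top B)^2\le\rho\,u^\top\Sigma(\lam)u,\qquad u\in\Rb^k,\ \lam\in\Rb^m_+ .
\end{equation}
An agent who holds the amounts $\pi(t)\in\Rb^k$ in the risky assets has wealth
\begin{equation}\label{eq:X}
\dd X(t)=rX(t)\,\dd t+\pi(t)^\top\dd R(t),\qquad X(0)=x_0 .
\end{equation}

\begin{definition}
The admissible strategies form the vector space $\Ac$ of predictable $\Rb^k$-valued processes $\pi$ with $\Eb\int_0^T\pi(t)^\top\Sigma(\lam(t))\pi(t)\,\dd t<\infty$.
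\end{definition}

As $\sigma\sigma^\top$ is positive definite, this is equivalent to the two integrability conditions in \citet[Definition 2.2]{sz}.

\begin{pro}\label{pro}
Given $\xi\ge x_0e^{rT}$, minimize $\mathrm{Var}[X(T)]$ over $\pi\in\Ac$ subject to $\Eb[X(T)]=\xi$. A minimizer is called an efficient strategy.
\end{pro}

\begin{rmk}
\cite{sz} do not list the condition $B\neq0$, but their theorem requires it. If $B=0$, every admissible strategy has $\Eb[X(T)]=x_0e^{rT}$. Moreover $g\equiv0$ then solves the PDE, and the denominators in \eqref{eq:theta} and \eqref{eq:front} vanish. Their sign conditions on the drifts, volatilities and loadings are not needed here.
\end{rmk}

\section{The non-local equation}
\label{sec:pde}

For $\lam\in\Rb_+^m$ and $w\in\Rb^m$, define
\begin{gather}
\Gamma(\lam,w):=\sigma\sigma^\top+\sum_l\lam_le^{w_l}q_lJ_lJ_l^\top,\qquad
\wz(\lam,w):=B+\sum_l\lam_l(e^{w_l}-1)p_lJ_l, \label{eq:GZ}\\
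F(\lam,w):=\sum_l\lam_l(e^{w_l}-1)-\wz(\lam,w)^\top\Gamma(\lam,w)^{-1}\wz(\lam,w). \label{eq:F}
\end{gather}
These functions are smooth, because $\Gamma\ge\sigma\sigma^\top$. For a function $g$ on $[0,T]\times\Rb^m_+$, let $\delta g$ be the vector of increments $\delta_lg(t,\lam):=g(t,\lam+\beta_{(l)})-g(t,\lam)$. Equation (3.24) of \cite{sz} reads
\begin{equation}\label{eq:PDE}
g_t+g_\lam^\top\alpha(\lam_\infty-\lam)+F(\lam,\delta g)=0,\qquad g(T,\cdot)=0 .
\end{equation}
Their $\Gamma(t,\lam)$ and $\wz(t,\lam)$ are the functions \eqref{eq:GZ} evaluated at $w=\delta g(t,\lam)$.

\begin{definition}\label{def:sol}
A bounded solution of \eqref{eq:PDE} is a bounded Borel function $g$ such that, for all $(t,\lam)\in[0,T]\times\Rb_+^m$,
\begin{equation}\label{eq:mild}
g(t,\lam)=\int_t^TF\big(\phi_{s-t}(\lam),\,\delta g(s,\phi_{s-t}(\lam))\big)\,\dd s .
\end{equation}
\end{definition}

Equivalently, $g(T,\cdot)=0$ and $g$ is absolutely continuous along each curve $s\mapsto(s,\phi_{s-t}(\lam))$, with derivative $-F$. For a $C^1$ function this is exactly \eqref{eq:PDE}. Bounded solutions are the ones intended by \cite{sz}, whose Lemma 3.1 and Appendix B place $e^g$ in an interval $[\epsilon,1]$.

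\begin{lemma}\label{lem:F}
The function $F$ is nondecreasing in each $w_l$, and $-\rho\le F(\lam,0)<0$ for all $\lam\in\Rb_+^m$.
\end{lemma}

\begin{proof}
Inserting $-\wz^\top\Gamma^{-1}\wz=\min_a\{a^\top\Gamma a+2a^\top\wz\}$ in \eqref{eq:F} gives
\[
F(\lam,w)=\min_{a\in\Rb^k}\Big\{|\sigma^\top a|^2+2a^\top B+\sum_l\lam_l\int\big[e^{w_l}(1+z\,a^\top J_l)^2-1-2z\,a^\top J_l\big]\nu_l(\dd z)\Big\}.
\]
For each $a$, the expression in braces is nondecreasing in $w_l$, hence so is the minimum. The bounds follow from $F(\lam,0)=-B^\top\Sigma(\lam)^{-1}B$, since $\Sigma(\lam)\ge\sigma\sigma^\top$ and $B\ne0$.
\end{proof}

We use the usual comparison principle for scalar ODEs. Let $f(s,y)$ be continuous and locally Lipschitz in $y$. If $-y_1'\le f(s,y_1)$ and $-y_2'\ge f(s,y_2)$ on $[t,T]$, and $y_1(T)\le y_2(T)$, then $y_1\le y_2$ on $[t,T]$.

\begin{lemma}\label{lem:g}
Equation \eqref{eq:PDE} has a bounded solution $g$ such that
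\begin{equation}\label{eq:bounds}
-\rho(T-t)\le g(t,\lam)<0,\qquad 0\le t<T,\ \lam\in\Rb_+^m .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Cc$ be the set of smooth functions $h$ on $[0,T]\times\Rb_+^m$ with $-\rho(T-t)\le h\le0$. Given $h\in\Cc$ and $(t,\lam)$, write $\phi:=\phi_{s-t}(\lam)$ and consider on $[t,T]$ the scalar ODE
\begin{equation}\label{eq:ODE}
-y'(s)=f(s,y(s)),\quad y(T)=0,\qquad\text{where}\quad
f(s,y):=F\Big(\phi,\big(h(s,\phi+\beta_{(l)})-y\big)_{l\le m}\Big).
\end{equation}
By Lemma \ref{lem:F},
\[
f(s,0)\le F(\phi,0)<0\qquad\text{and}\qquad f\big(s,-\rho(T-s)\big)\ge F(\phi,0)\ge-\rho .
\]
By comparison, the solution stays between $-\rho(T-s)$ and $0$, and so it exists on all of $[t,T]$. If $t<T$, then $y(t)<0$: otherwise $y'(t)=-f(t,0)>0$, and $y$ would be positive just after $t$.

Set $(\Phi h)(t,\lam):=y(t)$. Solutions of ODEs depend smoothly on parameters, so $\Phi$ maps $\Cc$ into $\Cc$. Since $f$ is nondecreasing in $h$, comparison shows that $\Phi$ preserves order. Let $g_0:=0$ and $g_{i+1}:=\Phi g_i$. Then $g_1\le g_0$, so the sequence decreases to a Borel function $g$. As $-\rho(T-t)\le g\le g_1$, the bounds \eqref{eq:bounds} hold.

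By uniqueness in \eqref{eq:ODE} and the flow property, $y(s)=(\Phi h)(s,\phi)$ for $s\in[t,T]$. Hence
\begin{equation}\label{eq:iter}
g_{i+1}(t,\lam)=\int_t^TF\Big(\phi,\big(g_i(s,\phi+\beta_{(l)})-g_{i+1}(s,\phi)\big)_{l\le m}\Big)\,\dd s .
\end{equation}
For fixed $(t,\lam)$ the arguments of $F$ stay in a compact set. Dominated convergence gives \eqref{eq:mild}.
\end{proof}

\begin{lemma}\label{lem:smooth}
The function $g$ constructed above is smooth, and thus solves \eqref{eq:PDE} classically.
\end{lemma}

This complement is proved in Appendix \ref{app}.

\section{Efficient strategy and efficient frontier}
\label{sec:op}

We now prove Theorem 4.1 of \cite{sz}, together with the uniqueness of the bounded solution. Given a bounded solution $g$, we write $\Gamma(t)$ and $\wz(t)$ for the functions \eqref{eq:GZ} evaluated at $\big(\lam(t),\delta g(t,\lam(t))\big)$.

\begin{theorem}\label{thm}
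Under Assumption \ref{ass}, the function $g$ of Lemma \ref{lem:g} is the only bounded solution of \eqref{eq:PDE}. Let $\xi\ge x_0e^{rT}$ and
\begin{equation}\label{eq:theta}
\theta^*:=\frac{e^{g(0,\lam_0)}}{1-e^{g(0,\lam_0)}}\,\big(x_0e^{rT}-\xi\big).
\end{equation}
The wealth equation \eqref{eq:X} has a unique solution $X^*$ under the feedback
\begin{equation}\label{eq:pi}
\pi^*(t)=-\Gamma(t)^{-1}\wz(t)\Big(X^*(t-)-(\xi-\theta^*)e^{-r(T-t)}\Big).
\end{equation}
The strategy $\pi^*$ is admissible and, up to $\dd t\otimes\dd\Pb$-null sets, is the only efficient strategy for Problem \ref{pro}. The efficient frontier is
\begin{equation}\label{eq:front}
\mathrm{Var}[X^*(T)]=\frac{e^{g(0,\lam_0)}}{1-e^{g(0,\lam_0)}}\,\big(x_0e^{rT}-\xi\big)^2 .
\end{equation}
Finally, $\theta^*$ is the Lagrange multiplier: $\pi^*$ minimizes $\Eb[(X(T)-\xi)^2]+2\theta^*(\Eb[X(T)]-\xi)$ over $\Ac$.
\end{theorem}

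\begin{proof}
In Steps 1 and 2, $g$ is \emph{any} bounded solution. Let $\lam(t+)$ be the right-continuous version of the intensity, and put
\[
G(t):=e^{g(t,\lam(t+))},\qquad \gamma:=G(0)=e^{g(0,\lam_0)},\qquad
U_l(t):=e^{\delta_lg(t,\lam(t))}-1,\qquad a(t):=-\Gamma(t)^{-1}\wz(t).
\]
Then $G$, $1/G$ and $U_l$ are bounded, and $G(T)=1$. The process $a$ is predictable, and it is locally bounded because $\lam(t)$ is. We write $\Sigma$ for $\Sigma(\lam(t))$ and $\doteq$ for equality up to the differential of a local martingale.

\medskip\noindent
\textbf{Step 1:} Complete the square.

Let $y\in\Rb$, let $u$ be predictable with $\int_0^Tu^\top\Sigma u\,\dd t<\infty$ a.s., and let $Y:=y+\int_0^\cdot u^\top\dd R$. It\^o's formula gives
\begin{equation}\label{eq:Y2}
\dd Y^2\doteq\big(2Yu^\top B+u^\top\Sigma u\big)\,\dd t .
\end{equation}
Between jumps, \eqref{eq:mild} and \eqref{eq:F} give $\dd G=-GF\,\dd t=G\,(a^\top\Gamma a-\sum_l\lam_lU_l)\,\dd t$. At a jump of $N_l$, the process $G$ is multiplied by $1+U_l$. Thus $G$ has finite variation, $\dd G\doteq G\,a^\top\Gamma a\,\dd t$, and
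\begin{align*}
\dd[G,Y^2]&=G_-\sum_lU_l\int\big(2Y_-\,z\,u^\top J_l+z^2(u^\top J_l)^2\big)N_l(\dd t,\dd z)\\
&\doteq G\,\big(2Yu^\top(\wz-B)+u^\top(\Gamma-\Sigma)u\big)\,\dd t .
\end{align*}
The compensation is valid because the integrands are a.s.\ absolutely integrable against $\lam_l(t)\nu_l(\dd z)\dd t$. By the product rule and $\wz=-\Gamma a$,
\begin{equation}\label{eq:square}
\dd(GY^2)\doteq G\,\big(Y^2a^\top\Gamma a+2Yu^\top\wz+u^\top\Gamma u\big)\,\dd t
=G\,(u-aY_-)^\top\Gamma\,(u-aY_-)\,\dd t .
\end{equation}

If $u\in\Ac$, then $\Eb[\sup_tY(t)^2]<\infty$ by Doob's inequality and \eqref{eq:CS}. Take expectations in \eqref{eq:square} along a localizing sequence. Dominated convergence on the left and monotone convergence on the right give
\begin{equation}\label{eq:id}
\Eb[Y(T)^2]=\gamma y^2+Q(y,u),\qquad
Q(y,u):=\Eb\int_0^TG\,(u-aY_-)^\top\Gamma\,(u-aY_-)\,\dd t\ \ge0 .
\end{equation}

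\medskip\noindent
\textbf{Step 2:} Show that the feedback is admissible.

Let $V$ be the stochastic exponential of $\int_0^\cdot a^\top\dd R$, that is, the unique solution of $\dd V=V_-a^\top\dd R$ with $V(0)=1$. The process $v:=aV_-$ is locally bounded, so \eqref{eq:square} applies to $(y,u)=(1,v)$. It shows that $GV^2$ is a nonnegative local martingale, hence a supermartingale. Therefore
\[
\Eb[V(\tau)^2]\le K:=\gamma\,\sup e^{-g}\qquad\text{for every stopping time }\tau\le T .
\]
By \eqref{eq:CS}, we have $2Vv^\top B\ge-\frac12v^\top\Sigma v-2\rho V^2$. Choose stopping times $\tau_j\uparrow T$ that localize \eqref{eq:Y2} for $Y=V$ and satisfy $\int_0^{\tau_j}(v^\top\Sigma v+V^2)\,\dd t\le j$. Then
\[
\frac12\,\Eb\int_0^{\tau_j}v^\top\Sigma v\,\dd t\le\Eb[V(\tau_j)^2]+2\rho\int_0^T\Eb[V(t)^2]\,\dd t\le(1+2\rho T)K .
\]
Letting $j\to\infty$ shows that $v\in\Ac$.

For $u\in\Ac$ we may now apply \eqref{eq:id} to $Y+V$, to $Y$ and to $V$. Since $v-aV_-=0$, we have $Q(y+1,u+v)=Q(y,u)$ and $Q(1,v)=0$. Subtracting the last two identities from the first gives
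\begin{equation}\label{eq:orth}
\Eb[V(T)Y(T)]=\gamma y,\qquad y\in\Rb,\ u\in\Ac .
\end{equation}
The choice $Y\equiv1$ gives $\Eb[V(T)]=\gamma$.

\medskip\noindent
\textbf{Step 3:} Read off the conclusions.

Let $\bar g$ be another bounded solution, with corresponding $\bar\gamma$ and $\bar V$. Applying \eqref{eq:orth} once for $g$ and once for $\bar g$ gives $\gamma=\Eb[V(T)\bar V(T)]=\bar\gamma$, so $g(0,\lam_0)=\bar g(0,\lam_0)$. The equation is autonomous, so the same argument with horizon $T-t$ and initial intensity $\lam$ gives $g(t,\lam)=\bar g(t,\lam)$. This proves uniqueness. In particular $0<\gamma<1$ by \eqref{eq:bounds}, and $\theta^*$ is well defined.

For a strategy $\pi$ with wealth $X$, put
\[
Y(t):=e^{r(T-t)}X(t)-(\xi-\theta^*),\qquad u(t):=e^{r(T-t)}\pi(t).
\]
Then $\dd Y=u^\top\dd R$, and $u\in\Ac$ if and only if $\pi\in\Ac$. By \eqref{eq:theta}, $Y(0)=\theta^*/\gamma$. The feedback \eqref{eq:pi} reads $u=aY_-$, and its unique solution is $Y=(\theta^*/\gamma)V$. By Step 2, $\pi^*$ is admissible and
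\[
\Eb[X^*(T)]=\xi-\theta^*+\frac{\theta^*}{\gamma}\,\Eb[V(T)]=\xi .
\]
For any $\pi\in\Ac$, subtracting $(\theta^*)^2$ from both sides of \eqref{eq:id} gives
\[
\Eb\big[(X(T)-\xi)^2\big]+2\theta^*\big(\Eb[X(T)]-\xi\big)
=\frac{\gamma}{1-\gamma}\,\big(x_0e^{rT}-\xi\big)^2+Q(\theta^*/\gamma,u).
\]
Since $G>0$ and $\Gamma$ is positive definite, the last term vanishes exactly when $u=aY_-$ a.e., that is, when $\pi=\pi^*$ a.e. So $\pi^*$ is the unique minimizer of the left side over $\Ac$. Under the constraint $\Eb[X(T)]=\xi$, which $\pi^*$ satisfies, the left side equals $\mathrm{Var}[X(T)]$. All remaining assertions follow.
\end{proof}

The construction also gives two comparisons with markets that have no contagion.

\begin{corollary}
In the setting of Theorem \ref{thm},
\[
\mathrm{Var}[X^*(T)]\ge\frac{(x_0e^{rT}-\xi)^2}{e^{\rho T}-1},
\]
with equality if all $J_l$ vanish. In the Poisson case $\beta=0$, formula \eqref{eq:front} holds with
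\[
g(0,\lam_0)=-\int_0^TB^\top\Sigma(\phi_s(\lam_0))^{-1}B\,\dd s .
\]
\end{corollary}

\begin{proof}
The inequality follows from \eqref{eq:bounds} and \eqref{eq:front}. If all $J_l$ vanish, then $g=-\rho(T-t)$ solves \eqref{eq:PDE}. If $\beta=0$, then $\delta g=0$, and the last formula is \eqref{eq:mild}.
\end{proof}

\begin{rmk}
Lemma \ref{lem:g} avoids two steps of the original argument that need further justification. \cite{sz} bound $e^g$ below through the pathwise inequality $e^{g(t,\lam(t))}\ge e^{g(0,\lam_0)}$, whereas their submartingale computation yields it only in expectation. Their use of Schauder's theorem relies on the compactness of a set of $[\epsilon,1]$-valued processes, which is asserted without proof.
\end{rmk}

\section{Conclusion}
\label{sec:con}

Under Assumption \ref{ass}, the theorem of \cite{sz} follows from scalar ODE comparison and the identity \eqref{eq:square}. The unbounded intensity causes no trouble because the two barriers $0$ and $-\rho(T-t)$ do not depend on it. The lower barrier makes the feedback admissible, and strict inequality at the upper barrier makes every target mean attainable.

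\appendix
\section{Proof of Lemma \ref{lem:smooth}}
\label{app}

We bound the derivatives of the iterates $g_i$ uniformly in $i$. Put $\wl:=1+\sum_l\lam_l$ and $\Lc h:=h_t+h_\lam^\top\alpha(\lam_\infty-\lam)$. Constants below do not depend on $i$, $t$ or $\lam$. By \eqref{eq:iter},
\begin{equation}\label{eq:A1}
\Lc g_{i+1}+F(\lam,w^i)=0,\qquad w^i_l:=g_i(t,\lam+\beta_{(l)})-g_{i+1}(t,\lam)\in[-\rho T,\rho T].
\end{equation}

Let $w\in[-\rho T,\rho T]^m$. Each derivative of $F$ grows at most polynomially in $\lam$, because $\Gamma$ and $\wz$ are affine in $\lam$ and $\Gamma^{-1}$ is bounded. With $a:=-\Gamma^{-1}\wz$, the Cauchy--Schwarz inequality and $p_l^2\le q_l$ give $a^\top\Gamma a=-a^\top\wz\le C(\wl\,a^\top\Gamma a)^{1/2}$. Hence $a^\top\Gamma a\le C^2\wl$, and
\begin{equation}\label{eq:A2}
0\le F_{w_l}=\lam_le^{w_l}\int(1+z\,a^\top J_l)^2\nu_l(\dd z)\le2\lam_le^{w_l}+2a^\top\Gamma a\le C'\wl .
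\end{equation}

We claim that, for every multi-index $\kappa$, the functions $h_i:=\partial_\lam^\kappa g_i$ are bounded by one polynomial in $\wl$. This holds for $\kappa=0$. Let $|\kappa|\ge1$ and assume the claim for lower orders. Differentiating \eqref{eq:A1} gives
\[
\Lc h_{i+1}-c\,h_{i+1}+\sum_lc_l\,h_i(t,\lam+\beta_{(l)})+f_i=0,\qquad h_{i+1}(T,\cdot)=0,
\]
where $c_l:=F_{w_l}(\lam,w^i)$ and $c:=\sum_l(c_l+\kappa_l\alpha_l)$. The remainder $f_i$ is a fixed polynomial in derivatives of $F$ and lower-order derivatives of $w^i$. So $|f_i|\le M\wl^d$ for some $M,d\ge1$.

Let $\psi:=Me^{L(T-t)}\wl^d$. Since $\delta_l\psi\le C\psi/\wl$, the bound \eqref{eq:A2} gives, for a large enough constant $L$,
\[
\Lc\psi+\sum_lc_l\,\delta_l\psi\le-\psi\le-|f_i| .
\]
Suppose $|h_i|\le\psi$, as is true for $h_0=0$. The last two displays then give $(\Lc-c)(\psi\pm h_{i+1})\le0$, and $\psi\pm h_{i+1}\ge0$ at time $T$. Integrating backward along the flow gives $|h_{i+1}|\le\psi$. The claim follows by induction on $i$.

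Equation \eqref{eq:A1} expresses each derivative of $g_{i+1}$ that involves $t$ through derivatives of $g_i$ and $g_{i+1}$ with fewer time differentiations. Hence every derivative of $g_i$ is bounded on compact sets, uniformly in $i$. By the Arzel\`a--Ascoli theorem, the pointwise limit $g$ is smooth. \qed

\end{document}
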